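\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}

\begin{document}

\begin{center}
{\large\bf Correlation functions of Gaussian Beta Ensembles at coinciding points from the resolvent and its derivatives in $\beta$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{15pt}

{\bf Abstract}: We ask whether the correlation functions of the Gaussian $\beta$ ensemble at coinciding points can be recovered from the resolvent $W_1$ alone. Consider the $n$-th moment of $\sum_{i=1}^N(x-\lambda_i)^{-1}$. For irrational $\beta$ it is a linear combination of $1$, $W_1$ and its $x$-derivatives, which is a finite $N$ counterpart of a recent observation of Riabov. Our main result settles the case $\beta=2p/q$ with $p,q$ coprime, where derivatives of $W_1$ in $\beta$ come in. The least order in $\beta$ that allows a linear formula with coefficients rational in $x$ is exactly the number of integers $j\geq1$ such that $(jp+1)(jq+1)\leq n$ and $jq<N$. In the hermitian case it equals $\min(\lfloor\sqrt n\rfloor,N)-1$. We also obtain a recursion for the large $N$ expansion that only involves functions of one variable.

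\section{Notation and loop equations}

\subsection{Introduction to the problem}

With the conventions of \cite{WF,Mar}, the Gaussian Beta Ensemble is the probability measure on $\mathbb R^N$
\begin{equation}\label{measure}
\frac1{Z_N}\prod_{i<j}|\lambda_i-\lambda_j|^{2\kappa}\,e^{-\frac{N\kappa}{2T}\sum_i\lambda_i^2}\,d\lambda,\qquad \kappa=\frac\beta2>0,\quad T>0 .
\end{equation}
Marchal \cite{Mar} studied its correlation functions $W_n$ through the loop equations at coinciding points $x_1=\dots=x_n=x$. He pointed out two obstacles to this approach. The equation for $W_n$ contains $W_{n+1}$. It also contains $\partial_1^2W_{n-1}$, which for $n\geq3$ is not a derivative of $W_{n-1}(x,\dots,x)$. In that work, as in the topological recursion, the higher correlation functions serve to compute the resolvent $W_1$. Here we reverse the question: if $W_1$ is known, can the functions $W_n(x,\dots,x)$ be obtained from it by differentiation, and which derivatives are needed?

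The closest earlier work concerns microscopic limits. Bourgade and Huang \cite{BH} proved that the loop equations characterize the Sine$_\beta$ and Airy$_\beta$ processes for rational $\beta$, and Riabov \cite{Ri} extended this to all $\beta>0$. Riabov uses a recursion for the Taylor coefficients of averaged ratios of characteristic polynomials. He observes that for irrational $\beta$, and within one half-plane, it leaves only the mean Stieltjes transform undetermined. For rational $\beta$ further free coefficients appear, whose uniqueness he proves by a maximum principle. The irrational case of our Theorem \ref{closure} is the analogue of this observation at finite $N$. The same resonances are classical for Fock modules of the Virasoro algebra \cite{TK}, whose singular vectors are rectangular Jack polynomials \cite{MY}. We borrow from \cite{AMOS} the expression of the Calogero--Sutherland operator through Virasoro generators. Loop equations expanded at a point were used in \cite{MS} to study powers of the characteristic polynomial.

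Our main contribution concerns rational $\beta$, which includes the three classical ensembles. We show that the data left free by the loop equations are supplied by derivatives of $W_1$ with respect to $\beta$, and we find the exact number of such derivatives for every $n$ and $N$. The lower bound is a statement about the actual integrals. It excludes every shorter linear formula, whether or not it follows from the loop equations.

\subsection{Correlation functions}

For $x$ in the upper half-plane we set
\[
t=\frac TN,\qquad v_i=\frac{t}{x-\lambda_i},\qquad S_a=\sum_{i=1}^Nv_i^a ,
\]
and we denote by $\av{\cdot}$ the average for \eqref{measure}. The disconnected correlation function at coinciding points is
\[
\widehat W_n(x)=\av{\Big(\sum_{i=1}^N\frac1{x-\lambda_i}\Big)^n}=t^{-n}\av{S_1^n}.
\]
The connected function $W_n(x,\dots,x)$ is the corresponding cumulant, so it is a universal polynomial in $\widehat W_1,\dots,\widehat W_n$. We write $w=\av{S_1}=tW_1$. Since $S_{a+1}=(-t\partial_x)^aS_1/a!$, the averages of polynomials in the $S_a$ also give all partial derivatives of $W_n(x_1,\dots,x_n)$ at coinciding points.

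Let $\cR$ be the ring of real rational functions of $\kappa$ with no pole in $(0,\infty)$. We regard $S_1,S_2,\dots$ as independent variables, with $\deg S_a=a$ and $\partial_a=\partial/\partial S_a$. We put $\Lambda=\cR[S_1,S_2,\dots]$ and call $\Lambda_n$ its homogeneous part of degree $n$.

\subsection{Loop equations at coinciding points}

For $m\geq1$ define an operator of degree $m$ on $\Lambda$ by
\[
L_m=\sum_{a\geq1}aS_{a+m}\partial_a+\kappa\sum_{\substack{a+b=m\\ a,b\geq1}}S_aS_b+(1-\kappa)(m-1)S_m .
\]
Then for every $f\in\Lambda$, with the convention $tS_0=T$,
\begin{equation}\label{loop}
\av{L_1f}=-t\partial_x\av f,\qquad
\av{L_mf}=\kappa\av{(xS_{m-1}-tS_{m-2})f}\quad(m\geq2).
\end{equation}
The first relation follows from $t\partial_xv_i=-v_i^2$. For the second, let $\rho$ be the density \eqref{measure}. The integral of $\sum_it\partial_{\lambda_i}(v_i^{m-1}f\rho)$ vanishes, and we expand it using
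\[
t\partial_{\lambda_i}v_i=v_i^2,\qquad t(v_i-v_j)=(\lambda_i-\lambda_j)v_iv_j,\qquad \lambda_iv_i=xv_i-t .
\]

\subsection{Large $N$ expansion}

Put $\varepsilon=t/\sqrt\kappa$, $\hbar=\sqrt\kappa-1/\sqrt\kappa$ and $y=\sqrt{x^2-4T}$. By \cite{BG}, as $N\to\infty$ with $T$ and $\kappa$ fixed,
\begin{equation}\label{largeN}
t^nW_n(x,\dots,x)\sim\sum_{g\geq0}\varepsilon^{2n-2+g}\,W_n^{(g)}(x,\dots,x),\qquad W_1^{(0)}=\frac{x-y}2 .
\end{equation}
The expansion is locally uniform in $x$, so it can be differentiated. Its coefficients are polynomials in $\hbar$ \cite{WF,Mar}.

\section{Solving the first loop equations}\label{first}

Let $J=S_1-\frac x2$, $\phi=\av J$ and $U=\frac{x^2}4-T-\frac{\hbar\varepsilon}2$, and let a dot stand for $\varepsilon\partial_x$. Taking $(m,f)=(2,1)$, $(2,J)$, $(3,J)$ and $(2,J^2)$ in \eqref{loop} gives
\begin{align*}
\av{J^2}+\hbar\dot\phi&=U, &
\av{J^3+\hbar J\dot J}+\tfrac12\ddot\phi&=U\phi,\\
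\av{2J^2\dot J+\hbar J\ddot J}+\tfrac16\dddot\phi&=\dot U\phi, &
\av{J^4+\hbar J^2\dot J+J\ddot J}&=U\av{J^2}.
\end{align*}
The average $\langle J\ddot J\rangle$ contains $\partial_1^2W_2$, the first of the problematic terms of \cite{Mar}. The third equation determines it when $\hbar\neq0$. We find
\begin{align}
\av{J^3}&=U\phi+\frac{\hbar^2-1}2\ddot\phi-\frac\hbar2\dot U,\label{J3}\\
\av{J^4}&=U^2+\frac{\hbar^2-2}6\ddot U-\frac\hbar3\big(4U\dot\phi+\dot U\phi\big)-\frac{\hbar(\hbar^2-3)}6\dddot\phi-\frac{E}{6\hbar},\label{J4}
\end{align}
where $E=\dddot\phi-4U\dot\phi+2\dot U\phi$. The left side of \eqref{J4} is regular at $\kappa=1$, so $E$ vanishes there. This is the known third order equation for the hermitian resolvent \cite{WF,RF}. In the limit we get
\[
\av{J^4}=U^2-\tfrac13\ddot U-\tfrac16\,\partial_\kappa E\qquad\text{at }\kappa=1 .
\]
Thus a derivative of $W_1$ in $\beta$ appears in the hermitian four-point function.

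\section{Main theorems}

\begin{definition}
Fix $N$, $T$ and $\kappa_0>0$. For $k\geq0$, let $\mathcal M_k$ be the vector space over $\mathbb C(x)$ spanned by $1$ and the functions $\partial_x^i\partial_\kappa^jW_1|_{\kappa=\kappa_0}$ on the upper half-plane, with $i\geq0$ and $0\leq j\leq k$.
\end{definition}

\begin{theorem}\label{main}
Let $\kappa_0=p/q$ with $p,q$ coprime positive integers, and let $n,N\geq1$, $T>0$ and $k\geq0$. Then $\widehat W_n|_{\kappa=\kappa_0}$ belongs to $\mathcal M_k$ if and only if
\[
k\geq k(n,N):=\#\{\,j\geq1\ :\ (jp+1)(jq+1)\leq n\ \text{ and }\ jq<N\,\}.
\]
\end{theorem}

For $N$ large enough, a new derivative is therefore needed at $n=4,9,16,\dots$ when $\beta=2$, and at $n=6,15,28,\dots$ when $\beta=1$ or $4$. The formulas come from a single identity valid for all $\beta$. Define
\[
d_n(\kappa)=\prod_{\substack{a,b\geq1\\(a+1)(b+1)\leq n}}(a\kappa-b),
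\]
and let $d_{n,N}$ be the same product restricted to $a<N$.

\begin{theorem}\label{closure}
Let $n\geq1$ and let $f\in\Lambda$ have degree at most $n$. There exist $R_f\in\cR[x,T,t]$ and an operator $D_f$, of degree at most $n-1$ in $t\partial_x$ with coefficients in $\cR[x,T,t]$, such that for all $\kappa>0$, $T>0$ and $N\geq1$,
\begin{equation}\label{closed}
d_n(\kappa)\av f=D_f\,w+R_f .
\end{equation}
For a fixed $N$, an identity of the same form holds with $d_{n,N}$ in place of $d_n$.
\end{theorem}

Suppose that $d_n(\kappa)\neq0$, as is the case for irrational $\kappa$. For $j\leq n$, take the $D_f$ and $R_f$ constructed in the proof for $f=S_1^j$, and put $m_j[u]=(D_fu+R_f)/d_j$. Let $K_n[u]$ be the $n$-th cumulant formed from the moments $m_1[u]=u,\ m_2[u],\dots,m_n[u]$. It is a differential polynomial in $u$, and
\begin{equation}\label{Kn}
t^nW_n(x,\dots,x)=K_n[w].
\end{equation}

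\begin{theorem}\label{recursion}
Let $n\geq2$ and $d_n(\kappa)\neq0$. The ordinary differential equation $K_n[u]=0$ has a unique formal solution $u=\sum_g\varepsilon^gu_g(x)$ with $u_0=W_1^{(0)}$. For $g\geq1$, $y^{n-1}u_g$ is a differential polynomial in $u_0,\dots,u_{g-1}$. Moreover $u_g=W_1^{(g)}$ for all $g\leq2n-3$.
\end{theorem}

For $n=2$ this is the usual Riccati equation. Taking $n$ large gives any $W_1^{(g)}$, and \eqref{Kn} then gives any $W_n^{(g)}(x,\dots,x)$. Only functions of one variable occur. If $\kappa$ is kept as an indeterminate, the results hold for every $\beta$, because they are polynomials in $\hbar$.

\section{Proof of theorem \ref{closure}}

\subsection{Jack polynomials}

Let $P_\mu$ be the monic Jack symmetric function of parameter $\alpha=1/\kappa$, written in the power sums $S_a$. A box $\square$ in row $i$ and column $j$ has content $c(\square)=j-1-\kappa(i-1)$, and we put $C(\mu)=\sum_{\square\in\mu}c(\square)$. We use the following standard facts (\cite{St} and \cite[Chapter VI]{Mac}).
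\begin{enumerate}
\item The $P_\mu$ with $|\mu|=n$ form a basis of $\Lambda_n$ over $\cR$. In $m$ variables, $P_\mu$ vanishes if $\mu$ has more than $m$ rows. Otherwise $P_\mu(1^m)>0$, and for any integer $a\geq\mu_1$,
\begin{equation}\label{inverse}
P_\mu(1/z_1,\dots,1/z_m)=(z_1\cdots z_m)^{-a}P_{(a-\mu_m,\dots,a-\mu_1)}(z).
\end{equation}
\item The Pieri rule reads $S_1P_\nu=\sum_\square\psi_{\nu,\square}P_{\nu+\square}$, the sum being over the boxes that can be added to $\nu$. Each $\psi_{\nu,\square}\in\cR$ is positive on $(0,\infty)$, hence invertible in $\cR$.
\item We have $HP_\mu=2C(\mu)P_\mu$, where
\[
H=\sum_{a,b\geq1}\big(ab\,S_{a+b}\partial_a\partial_b+\kappa(a+b)S_aS_b\partial_{a+b}\big)+(1-\kappa)\sum_{a\geq1}a(a-1)S_a\partial_a .
\]
\end{enumerate}
Comparing the definitions gives two identities, the first of which is the one of \cite{AMOS}:
\begin{equation}\label{HL}
Hf=\sum_{m\geq1}m\,L_m(\partial_mf),\qquad [H,S_1]=2L_1 .
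\end{equation}

\subsection{The image of the loop operators}

Let $\cI_n=\sum_{m=1}^nL_m\Lambda_{n-m}$, an $\cR$-submodule of $\Lambda_n$.

\begin{lemma}\label{image}
Let $|\mu|=n\geq2$. If $\mu$ is a rectangle with $a+1\geq2$ rows and $b+1\geq2$ columns, then $(a\kappa-b)P_\mu\in\cI_n$. In all other cases $P_\mu\in\cI_n$.
\end{lemma}

\noindent\emph{Proof.} Take two distinct addable boxes of a partition, or two distinct removable ones. They can be labelled $(i,j)$ and $(i',j')$ with $i<i'$ and $j>j'$. Their contents then differ by $j-j'+\kappa(i'-i)$, which is invertible in $\cR$.

Now write $\mu=\nu+\square$. By the second identity in \eqref{HL},
\[
\sum_{\square'}c(\square')\,\psi_{\nu,\square'}P_{\nu+\square'}=L_1P_\nu\in\cI_n .
\]
By the first identity $H\Lambda_n\subset\cI_n$, so $\cI_n$ is stable under $H$. Apply $\prod_{\square'\neq\square}\big(H-2C(\nu+\square')\big)$ to the sum. Only the term of $\square$ survives, multiplied by an invertible element. Hence $c(\square)P_\mu\in\cI_n$ for every removable box $\square$ of $\mu$.

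If $\mu$ is not a rectangle, it has two removable boxes, and subtracting gives $P_\mu\in\cI_n$. For a rectangle with $a+1$ rows and $b+1$ columns, the removable box has content $b-a\kappa$. This is invertible for a single row or a single column, since $n\geq2$. \hfill$\blacksquare$

\subsection{Induction on the degree}

The theorem is trivial for $n=1$. Let $n\geq2$. By linearity and induction it suffices to treat $f=P_\mu$ with $|\mu|=n$. Lemma \ref{image} gives $(d_n/d_{n-1})f=\sum_mL_mg_m$ with $g_m\in\Lambda_{n-m}$. By \eqref{loop},
\begin{equation}\label{step}
\frac{d_n}{d_{n-1}}\av f=-t\partial_x\av{g_1}+\kappa\sum_{m\geq2}\av{(xS_{m-1}-tS_{m-2})g_m}.
\end{equation}
Only polynomials of degree at most $n-1$ are averaged on the right. Multiplying by $d_{n-1}$ and using the induction hypothesis gives \eqref{closed}.

When $N$ is fixed, a rectangle with $a+1>N$ rows has $\av{P_\mu}=0$. Its factor $a\kappa-b$ is then unnecessary, and the same induction works with $d_{n,N}$.

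\section{Proof of theorem \ref{main}}

\subsection{The upper bound}

The factor $a\kappa-b$ vanishes at $p/q$ exactly when $(a,b)=(jq,jp)$ for some $j\geq1$. Hence $d_{n,N}$ has a zero of order $k=k(n,N)$ at $\kappa_0$. All averages are smooth in $\kappa>0$. Differentiating the identity of Theorem \ref{closure} $k$ times at $\kappa_0$ gives
\[
d_{n,N}^{(k)}(\kappa_0)\av f=\sum_{j=0}^k\binom kj\big(\partial_\kappa^{k-j}D_f\big)\,\partial_\kappa^jw+\partial_\kappa^kR_f .
\]
Thus $\av f\in\mathcal M_k$ for every $f$ of degree at most $n$, and in particular $\widehat W_n\in\mathcal M_k$.

It remains to show that $\widehat W_n\notin\mathcal M_{k-1}$ when $k=k(n,N)\geq1$. We set
\begin{equation}\label{M}
M=kq+1,\qquad\text{so that}\qquad M\leq N\quad\text{and}\quad (kp+1)M\leq n .
\end{equation}
After a rescaling of $x$ that does not depend on $\kappa$, we may assume $t=1$. We will continue the averages to the ray $\arg x=-\pi/4$. There they split into terms with distinct oscillations, indexed by the number of eigenvalues attached to the pole at $x$. The term with $M$ such eigenvalues will give the obstruction.

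\subsection{Integrals along curves}

For a simple oriented curve $\gamma$, let $\gamma^m_<$ be the set of $m$-tuples of points placed in increasing order along $\gamma$. On it we define $\Delta(z)^{2\kappa}=\prod_{i<j}(z_j-z_i)^{2\kappa}$ with continuous branches of the logarithms.

Let $F$ be holomorphic. The integral of $F\Delta^{2\kappa}dz$ over $\gamma^m_<$ does not change when $\gamma$ moves through piecewise smooth simple curves in the domain of $F$, provided that the branches are followed by continuity and the integrand decays uniformly at the ends. Indeed, the form is closed. We apply Stokes' theorem to the region where consecutive parameters differ by at least $\eta$, and the faces so created contribute $O(\eta^{2\kappa})$. For the same reason, integration by parts produces no term from colliding points.

Let $\cH$ be the Hankel contour formed by the points at distance $1$ from $[0,\infty)$, oriented from $+\infty+\ii$ to $+\infty-\ii$. Put $\mathcal C=e^{3\ii\pi/4}\cH$. For a symmetric Laurent polynomial $g$ in $m\geq1$ variables, define
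\[
I_m[g]=\int_{\mathcal C^m_<}g(z)\,e^{z_1+\dots+z_m}\Delta(z)^{2\kappa}\,dz .
\]
The next lemma is a Hankel contour form of the integrals of Selberg and Kadell.

\begin{lemma}\label{hankel}
There is a smooth nowhere vanishing function $B_m$ of $\kappa>0$ such that, for every integer $a$ and every partition $\nu$ with at most $m$ rows,
\[
I_m\big[(z_1\cdots z_m)^{-a}P_\nu\big]=B_m(\kappa)\,P_\nu(1^m)\prod_{j=1}^m\frac1{\Gamma(a-\nu_j-(m-j)\kappa)} .
\]
\end{lemma}

\noindent\emph{Proof.} Rotate $\mathcal C$ to $-\cH$ and use the principal branch of $z_j^{-a}$. Both sides are then entire functions of $a$.

First take $\nu=\emptyset$. For large real $a$ and $b$, the Cauchy form of Selberg's integral \cite[Chapter 17]{Me} states that
\begin{multline*}
\frac1{(2\pi)^m}\int_{\mathbb R^m}\frac{|\Delta(s)|^{2\kappa}\,ds}{\prod_j(1+\ii s_j)^a(b-\ii s_j)^b}
=(1+b)^{-m(a+b-1-(m-1)\kappa)}\\
\times\prod_{j=0}^{m-1}\frac{\Gamma(a+b-1-(m+j-1)\kappa)\,\Gamma(1+(j+1)\kappa)}{\Gamma(a-j\kappa)\,\Gamma(b-j\kappa)\,\Gamma(1+\kappa)} .
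\end{multline*}
Multiply by $b^{bm}$ and let $b\to\infty$. Since $|1-\ii s/b|^{-b}\leq1$, dominated convergence gives
\[
\frac1{(2\pi)^m}\int_{\mathbb R^m}\prod_j\frac{e^{1+\ii s_j}}{(1+\ii s_j)^a}\,|\Delta(s)|^{2\kappa}ds=\prod_{j=0}^{m-1}\frac{\Gamma(1+(j+1)\kappa)}{\Gamma(1+\kappa)\,\Gamma(a-j\kappa)} .
\]
For large $a$ we may open $-\cH$ into the line $1+\ii\mathbb R$ inside the region $\operatorname{Re}z\leq1$, $|z|\geq1$. On that line $\Delta(z)^{2\kappa}$ is $|\Delta(s)|^{2\kappa}$ times a constant phase. This proves the case $\nu=\emptyset$ for large $a$, hence for all $a$.

Now write $\mathcal J[h]=I_m[(z_1\cdots z_m)^{-a}h]$ for a symmetric polynomial $h$. For $l\geq1$, integration by parts gives
\[
\mathcal J\Big[h\sum_jz_j^{l}\Big]=-\mathcal J\Big[\sum_jz_j^{l}\partial_{z_j}h+(l-a)h\sum_jz_j^{l-1}+2\kappa h\sum_{i<j}\frac{z_i^{l}-z_j^{l}}{z_i-z_j}\Big].
\]
The right side has lower degree, so $\mathcal J[h]=Q_h(a)\mathcal J[1]$ for a polynomial $Q_h$. For $a<1$, the same recursion holds for the Laguerre measure $\prod_j|z_j|^{-a}e^{z_j}|\Delta(z)|^{2\kappa}dz$ on $(-\infty,0)^m$. Thus $Q_{P_\nu}(a)$ is the normalized average of $P_\nu$ for that measure. By the Laguerre limit of Kadell's integral \cite{Ka}, this average is
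\[
(-1)^{|\nu|}P_\nu(1^m)\prod_{j=1}^m\big(1-a+(m-j)\kappa\big)_{\nu_j},
\]
where $(\cdot)_l$ is the rising factorial. We conclude with $(-1)^l(1-A)_l=\Gamma(A)/\Gamma(A-l)$. \hfill$\blacksquare$

\subsection{Expansion along the ray $\arg x=-\pi/4$}

Moving the real line downwards shows that every $\av f$ extends from the upper half-plane to an entire function of $x$. Linear relations over $\mathbb C(x)$ persist under this continuation.

\begin{lemma}\label{ray}
Let $f=S_1^l$ with $l\geq1$, and let $x=re^{-\ii\pi/4}$. For $r$ large and $\kappa$ near $\kappa_0$,
\begin{equation}\label{split}
\av f=\sum_{m=0}^Nc_m(\kappa)\,e^{\ii m\kappa r^2/2}\,x^{\,l-m+\kappa m(2N-3m+1)}\,G_{m,l}(1/r,\kappa),
\end{equation}
where the $c_m$ are smooth and do not vanish. With $\xi=\sigma e^{\ii\pi/4}$, the amplitudes are
\begin{multline}\label{G}
G_{m,l}(\sigma,\kappa)=\int_{\mathbb R^{N-m}}d\lambda\,|\Delta(\lambda)|^{2\kappa}e^{-\frac\kappa2\sum\lambda_i^2}\int_{\mathcal C^m_<}dz\,\Delta(z)^{2\kappa}e^{\sum z_j-\frac{\xi^2}{2\kappa}\sum z_j^2}\\
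\times\Big(\sum_j\frac\kappa{z_j}+\sum_i\frac{\xi^2}{1-\xi\lambda_i}\Big)^l\prod_{i,j}\Big(1-\xi\lambda_i-\frac{\xi^2z_j}\kappa\Big)^{2\kappa}.
\end{multline}
They are smooth in $(\sigma,\kappa)$ for small $\sigma\geq0$, including $\sigma=0$, and can be differentiated under the integral sign.
\end{lemma}

\noindent\emph{Proof.} Write $\av f$ as an ordered integral along a horizontal line passing below $x$. For large $A$, deform this line into the following curve. It runs along the real axis from $-\infty$ to $A$, descends vertically to the upper branch of $x+\cH/(\kappa r)$, and then follows this Hankel contour around $x$ and out to infinity. The point $x$ stays on the left of the curve, and the deformation takes place in a horizontal strip, where the Gaussian factor gives uniform decay. The imaginary part never increases along the final curve, so the arguments of all ordered differences lie in $[-\pi,0]$. This fixes the branches.

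As $A\to\infty$, the configurations with a point on the vertical segment contribute $o(1)$. We are left with a sum over $m$ of integrals with $N-m$ points on $\mathbb R$ and $m$ points on $x+\cH/(\kappa r)$. Write the latter as $x-z_j/(\kappa x)$ with $z_j\in\mathcal C$, and factor out the powers of $x=1/\xi$. Since $x^2=-\ii r^2$, this gives \eqref{split}. The factor $c_m$ collects $Z_N^{-1}$, a combinatorial constant, a power of $\kappa$ and a phase linear in $\kappa$.

For small $\sigma$, both $e^{-\ii\pi/4}(1-\xi\lambda_i)$ and $e^{-\ii\pi/4}(1-\xi\lambda_i-\xi^2z_j/\kappa)$ have imaginary part at most $-1/2$. We also have $|z_j|\geq1$ and $\operatorname{Re}(\xi^2z_j^2)\geq-\sigma^2$. Every derivative of the integrand in $(\sigma,\kappa)$ is therefore bounded by a fixed polynomial times $\prod_je^{-|z_j|/2}\prod_ie^{-\kappa_0\lambda_i^2/4}$. Smoothness follows. \hfill$\blacksquare$

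\subsection{The term $m=M$}

We claim that
\begin{align}
\partial_\sigma^i\partial_\kappa^jG_{M,1}(0,\kappa_0)&=0\qquad\text{for all }i\geq0\text{ and }j<k,\label{vanish}\\
G_{M,n}(0,\kappa_0)&\neq0 .\label{nonzero}
\end{align}

For \eqref{vanish}, differentiate \eqref{G} in $\sigma$ at $\sigma=0$ and integrate over $\lambda$. Since $l=1$, the poles in each $z_j$ are at most simple. Hence $\partial_\sigma^iG_{M,1}(0,\kappa)$ is a finite combination of the integrals $I_M[(z_1\cdots z_M)^{-1}P_\nu]$, with coefficients smooth in $\kappa$. In Lemma \ref{hankel}, consider the $k$ factors with $M-j=q,2q,\dots,kq$. At $\kappa_0$ their arguments $1-\nu_j-(M-j)p/q$ are nonpositive integers, so each of these factors vanishes. Every such integral thus has a zero of order at least $k$ at $\kappa_0$.

For \eqref{nonzero}, note that $G_{M,n}(0,\kappa_0)$ is a positive multiple of $I_M[(\sum_j1/z_j)^n]$. By the Pieri rule, $S_1^n=\sum_{|\mu|=n}e_\mu P_\mu$ with all $e_\mu>0$. Lemma \ref{hankel} and \eqref{inverse} give
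\[
I_M\Big[\Big(\sum_j\frac1{z_j}\Big)^n\Big]=B_M(\kappa_0)\sum_\mu e_\mu\,P_\mu(1^M)\prod_{j=1}^M\frac1{\Gamma(\mu_j-(j-1)\kappa_0)},
\]
where $\mu$ runs over the partitions of $n$ with at most $M$ rows. The last factor is $1/\Gamma(\mu_M-kp)$, which vanishes unless $\mu_M\geq kp+1$. When $\mu_M\geq kp+1$, all the arguments are at least $1$ and the term is positive. Such a partition exists by \eqref{M}. The sum is therefore positive.

\subsection{The lower bound}

Call a function of $r$ an amplitude if it has an asymptotic expansion at infinity in monomials $r^a(\log r)^b$, with finitely many terms above each real exponent. Suppose that $\sum_me^{\ii m\kappa_0r^2/2}A_m(r)=0$ for amplitudes $A_0,\dots,A_N$. Then all their expansions are zero. Otherwise, dividing by the largest monomial that occurs, we would find a nonzero trigonometric polynomial in $\kappa_0r^2/2$ tending to $0$.

By Lemma \ref{ray}, every element of $\mathcal M_{k-1}$ is a sum $\sum_me^{\ii m\kappa_0r^2/2}A_m(r)$ on the ray. Indeed, differentiating \eqref{split} in $x$ or $\kappa$ and multiplying by rational functions preserve this form, and a rational function contributes only to $m=0$. By \eqref{vanish}, the expansion of $A_M$ is zero for every such element. By \eqref{nonzero}, it is not zero for $\widehat W_n$. Hence $\widehat W_n\notin\mathcal M_{k-1}$, which completes the proof.

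\section{Proof of theorem \ref{recursion}}

Let a bar denote the result of setting $t=0$ and $t\partial_x=0$. The functions $\bar m_j[u]$ are affine in $u$, and we first identify them.

Let $z$ be one of the roots $z_\pm=(x\pm y)/2$ of $z^2=xz-T$. Consider the evaluation $S_1\mapsto z$, $S_a\mapsto0$ for $a\geq2$. It sends $L_2f$ to $\kappa z^2$ times the value of $f$, and every other $L_mf$ to $0$. It therefore satisfies \eqref{loop} with $t=0$ and $tS_0=T$. The induction \eqref{step} applies to it and gives $\bar m_j[z_\pm]=z_\pm^j$. Writing $u=z_-+\theta y$, we get
\[
\bar m_j[u]=(1-\theta)z_-^j+\theta z_+^j .
\]
The cumulants of these moments have generating function $sz_-+\log\big(1+\theta(e^{sy}-1)\big)$. For $n\geq2$ it follows that $\bar K_n[u]=\theta y^n+O(\theta^2)$. In other words,
\[
\bar K_n[z_-]=0,\qquad \frac{d\bar K_n}{du}[z_-]=y^{n-1}.
\]

Now insert $u=z_-+\sum_{g\geq1}\varepsilon^gu_g$ and $t=\sqrt\kappa\,\varepsilon$ into $K_n$. Every derivative in $K_n$ comes with a factor $t$. The coefficient of $\varepsilon^g$ is therefore $y^{n-1}u_g$ plus a differential polynomial in $u_0,\dots,u_{g-1}$. This proves existence and uniqueness. By \eqref{Kn} and \eqref{largeN}, the series $\sum_g\varepsilon^gW_1^{(g)}$ solves $K_n[u]=0$ modulo $\varepsilon^{2n-2}$. It thus agrees with $u$ up to order $2n-3$.

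\section{Scope of the method}

The lower bound of Theorem \ref{main} concerns linear formulas for the disconnected functions. Nonlinear formulas with fewer derivatives in $\beta$ can exist, as the second example of the appendix shows, and we have not classified them. The operators $D_f$ come from a finite algorithm, but we do not know a closed expression for them. Finally, Lemma \ref{image} does not involve the potential, whereas \eqref{loop} and Lemma \ref{ray} do. We expect the same count for the Laguerre and Jacobi ensembles with generic exponents, but we have only proved it in the Gaussian case.

\appendix

\section{Illustration of the theorems}

\underline{Theorem \ref{recursion} for $n=3$}: With the notation of section \ref{first}, formula \eqref{J3} gives
\[
K_3=\frac{\hbar^2-1}2\,\ddot\phi+3\hbar\,\phi\dot\phi+2\phi^3-2U\phi-\frac\hbar2\,\dot U .
\]
Insert $\phi=-\frac y2+\varepsilon u_1+\varepsilon^2u_2+\cdots$ into $K_3=0$. The first two orders are
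\[
y^2u_1=\frac\hbar2(y-x),\qquad y^2u_2=\frac{\hbar^2(x^2+T-xy)+T}{y^3}.
\]
These are the values of $W_1^{(1)}$ and $W_1^{(2)}$ in \cite{WF,Mar}, obtained here without computing $W_2^{(0)}(x_1,x_2)$.

\medskip

\noindent\underline{Theorem \ref{main} for $\beta=2$ and $N=2$}: Take $t=1$ and let $F(x)=\int e^{-\lambda^2/2}\frac{d\lambda}{x-\lambda}$, a transcendental function with $F'=-xF+\sqrt{2\pi}$. Up to normalization, $\widehat W_n$ is the Gaussian integral of
\[
(v_1+v_2)^n\,\frac{(v_1-v_2)^2}{v_1^2v_2^2}.
\]
For $n\leq3$ no monomial has positive exponents in both variables, so $\widehat W_n$ is affine in $F$, and $\mathcal M_0$ is spanned by $1$ and $F$. For $n=4$ the only such monomial is $-4v_1v_2$, which contributes a multiple of $F^2$. Hence $\widehat W_4\notin\mathcal M_0$, in agreement with $k(4,2)=1$, although $\widehat W_4$ is a quadratic polynomial in $W_1$ over $\mathbb C(x)$.

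\begin{thebibliography}{99}
\bibitem{AMOS} H. Awata, Y. Matsuo, S. Odake, J. Shiraishi, \emph{Collective field theory, Calogero--Sutherland model and generalized matrix models}, Phys. Lett. B 347 (1995), arXiv:hep-th/9411053.
\bibitem{BG} G. Borot, A. Guionnet, \emph{Asymptotic expansion of $\beta$ matrix models in the one-cut regime}, Comm. Math. Phys. 317 (2013), arXiv:1107.1167.
\bibitem{BH} P. Bourgade, J. Huang, \emph{Loop equations characterize random matrix statistics}, arXiv:2607.07617.
\bibitem{Ka} K. W. J. Kadell, \emph{The Selberg--Jack symmetric functions}, Adv. Math. 130 (1997).
\bibitem{Mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd edition, Oxford University Press, 1995.
\bibitem{MS} M. Manabe, P. Su{\l}kowski, \emph{Quantum curves and conformal field theory}, arXiv:1512.05785.
\bibitem{Mar} O. Marchal, \emph{Elements of proof for conjectures of Witte and Forrester about the combinatorial structure of Gaussian Beta Ensembles}, arXiv:1405.1182.
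\bibitem{Me} M. L. Mehta, \emph{Random Matrices}, 3rd edition, Elsevier, 2004.
\bibitem{MY} K. Mimachi, Y. Yamada, \emph{Singular vectors of the Virasoro algebra in terms of Jack symmetric polynomials}, Comm. Math. Phys. 174 (1995).
\bibitem{RF} A. A. Rahman, P. J. Forrester, \emph{Linear differential equations for the resolvents of the classical matrix ensembles}, arXiv:1908.04963.
\bibitem{Ri} V. Riabov, \emph{Loop equations characterize the Hua--Pickrell, Sine and Airy processes for all $\beta>0$}, arXiv:2612.46321.
\bibitem{St} R. P. Stanley, \emph{Some combinatorial properties of Jack symmetric functions}, Adv. Math. 77 (1989).
\bibitem{TK} A. Tsuchiya, Y. Kanie, \emph{Fock space representations of the Virasoro algebra: intertwining operators}, Publ. RIMS 22 (1986).
\bibitem{WF} N. S. Witte, P. J. Forrester, \emph{Moments of the Gaussian $\beta$ ensembles and the large-$N$ expansion of the densities}, J. Math. Phys. 55 (2014), arXiv:1310.8498.
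\end{thebibliography}

\end{document}
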